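# How Fast Can Hermite Learning Fit Imperfect Gradient Data?

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-task error analysis of Hermite learning does not require the gradient labels to be consistent with the value labels. It requires instead that the regularization error $D(\lambda)$ decay. We determine how fast it can decay for inconsistent labels. For every sufficiently smooth kernel and every marginal distribution, $D(\lambda)=O(\lambda^{1/3})$ forces consistency. If the kernel is also $C^3$-universal, no weaker bound does. For Matérn and Gaussian kernels we compute the critical exponent as a function of the dimension of the marginal. A converse theorem transfers these thresholds to the learning rates of the algorithm.

**Keywords** Hermite learning, Gradient data, Regularization error, Learning rate, Whitney extension, Hausdorff dimension

**2020 MR Subject Classification** 41A25, 41A27, 46E22, 28A78, 68Q32

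## 1 Introduction

This paper studies Hermite learning (see [1–3]) when the sampled gradients need not be the gradients of the sampled function.

Let $X\subset[0,1)^d$ be compact and $M\ge1$. Let $\rho$ be a Borel probability measure on $X\times[-M,M]^{d+1}$ with marginal $\rho_X$. A label $y=(y^0,\widetilde y)$ consists of a value and a gradient, and the regression function is
$$F(x)=(f_\rho(x),\widetilde f_\rho(x))=\int y\,\mathrm d\rho(y|x).$$
Write $Jf=(f,\nabla f)$ for the jet of $f$, and $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X;\mathbb R^{d+1})$.

Let $K$ be a Mercer kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. We write $K\in C^{(r)}$ if its mixed derivatives of order at most $r$ in each argument are continuous. Then $\|f\|_{C^r}\le C\|f\|_K$ on each cube (see [2] and [4, Corollary 4.36]). We always assume $K\in C^{(1)}$. Given independent samples $z=\{(x_i,y_i)\}_{i=1}^m$, the Hermite learning algorithm is
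$$f_{z,\lambda}=\arg\min_{f\in\mathcal H_K}\ \frac1m\sum_{i=1}^m|y_i-Jf(x_i)|^2+\lambda\|f\|_K^2,\tag{1.1}$$
and its regularization error is
$$D(\lambda)=\min_{f\in\mathcal H_K}\big(\|Jf-F\|_\rho^2+\lambda\|f\|_K^2\big).\tag{1.2}$$

The representer theorem for (1.1) is due to Zhou [2]. Shi, Guo and Zhou [3] called $\rho$ *perfect* if $\widetilde f_\rho=\nabla f_\rho$, and obtained rates for such measures. The recent consistency theorems and fast rates of [5–6] also assume unbiased derivative labels. An inexact differential constraint is allowed in [7], where function values are estimated under a design density bounded above and below.

Sheng, Wang and Xiang [1] treated (1.1) as a multi-task scheme. They bounded $\|Jf_{z,\lambda}-F\|_\rho^2$ in terms of $D(\lambda)$ without assuming that $\rho$ is perfect. To get rates, they supposed that the jets are dense in $L^2(\rho_X)$ and that
$$D(\lambda)=O(\lambda^\beta),\qquad\lambda\to0.\tag{1.3}$$
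If the jets are dense, every $F$ can be learned, however inconsistent its components are. This suggests the question that we answer: *for which $\beta$ can (1.3) hold for a measure that is not perfect?*

Since $f_\rho$ is defined only $\rho_X$-almost everywhere, we need a notion of perfection that ignores null sets. We call $\rho$ *essentially perfect* if for every $\varepsilon>0$ there is a $g\in C^1(\mathbb R^d)$ with $\rho_X\{Jg\ne F\}<\varepsilon$. When $\rho_X$ has a density and $f_\rho$ is differentiable, this gives $\widetilde f_\rho=\nabla f_\rho$ almost everywhere. At the other extreme, we call $\rho$ *purely imperfect* if $\rho_X\{Jg=F\}=0$ for every differentiable $g$ on $\mathbb R^d$.

Our first result is an exact threshold over all marginals. Let $e_1,\dots,e_d$ be the coordinate vectors.

**Theorem 1.1** (i) *If $K\in C^{(d+4)}$ and $D(\lambda)=O(\lambda^{1/3})$, then $\rho$ is essentially perfect.*

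(ii) *Let $K\in C^{(3)}$, let $\mathcal H_K$ be dense in $C^3([0,1]^d)$, and let $\omega(\lambda)\to\infty$ as $\lambda\to0$. Then there is a purely imperfect $\rho$, with constant labels $y=(0,e_1)$, such that $D(\lambda)=O(\lambda^{1/3}\omega(\lambda))$.*

Next we prescribe the dimension of the marginal,
$$\dim\rho_X=\operatorname*{ess\,inf}_{x\sim\rho_X}\ \liminf_{r\to0}\frac{\log\rho_X(B(x,r))}{\log r}.$$
For $0\le t\le d$, put $\delta=\max\{t-d+1,0\}$.

**Theorem 1.2** *Let $K$ be a Matérn kernel with $\mathcal H_K=H^s(\mathbb R^d)$, $s>1+\frac d2$. Define*
$$q_0=s-\frac{d-t}2,\qquad q_k=2k+1+(s-2k-1)\Big(1+\frac1k\Big)\delta\quad(k\ge1),$$
*and let $q$ be the minimum of $q_k$ over the integers $k\ge0$ with $2k+1<s$.*

(i) *If $\dim\rho_X\ge t$ and (1.3) holds for some $\beta>1/q$, then $\rho$ is essentially perfect.*

(ii) *There is a purely imperfect $\rho$ with $\dim\rho_X=t$ that satisfies (1.3) for all $\beta<1/q$.*

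**Theorem 1.3** *Let $K(x,x')=\exp(-c_0|x-x'|^2)$ with $c_0>0$.*

(i) *If $t\le d-1$, there is a purely imperfect $\rho$ with $\dim\rho_X=t$ that satisfies (1.3) for all $\beta<1/3$.*

(ii) *Let $t>d-1$. If $\dim\rho_X\ge t$ and $D(\lambda)=O((\log\frac1\lambda)^{-\beta})$ for some $\beta>2/\delta$, then $\rho$ is essentially perfect. There is a purely imperfect $\rho$ with $\dim\rho_X=t$ that satisfies this bound for all $\beta<2/\delta$.*

The last theorem carries these statements over to the algorithm.

**Theorem 1.4** *Let $\lambda=m^{-\theta}$ with $0<\theta\le1$, and put $\mathcal R_m=\mathbb E\|Jf_{z,\lambda}-F\|_\rho^2$.*

(i) *If $\mathcal R_m=O(m^{-\theta\beta})$ with $0<\beta<1$, then (1.3) holds.*

(ii) *For $m\ge2$, $\mathcal R_m\le C(D(\lambda)+\frac1{m\lambda})$. For a Gaussian kernel, $\mathcal R_m\le C(D(\lambda)+\frac{(\log m)^d}m)$.*

Some comments on these results follow.

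(1) For a Gaussian kernel and any $0<\theta\le1$, the learning rate $O(m^{-\theta/3})$ is possible only for essentially perfect data. For any $\omega_m\to\infty$, the rate $O(\omega_m m^{-\theta/3})$ occurs for some purely imperfect data. For a Matérn kernel and $\theta\le\frac12$, the critical learning exponent is $\theta/q$.

(2) The number $\frac13$ can be seen on two points $x$ and $x+he_1$, both labelled $(0,e_1)$. An affine function fits them with squared error of order $h^2$. An exact fit needs a third derivative of order $h^{-2}$, hence a penalty of order $\lambda h^{-4}$. The two agree when $h^2=\lambda^{1/3}$. The difficulty in Theorem 1.1(i) is that, at the critical rate, no single scale gives a contradiction.

(3) In Theorem 1.2, $q=\min\{q_0,3\}$ for $t\le d-1$, and $q=s$ for $t=d$. In between, $q$ is concave and piecewise linear in $t$, and may have many pieces. For $d=1$, $s=30$ and $t=0.1,\,0.2,\,0.4,\,0.5$, the minimum is attained at $k=1,2,3,4$, respectively. The integer $k$ is the order to which the gradient of an extremal function vanishes on two nearby hyperplanes.

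(4) The examples in Theorems 1.1–1.3 satisfy the density assumption of [1]. They live on totally disconnected sets, where jets of locally affine functions are uniformly dense in $C(X;\mathbb R^{d+1})$, and their spaces $\mathcal H_K$ are dense in $C^1([0,1]^d)$.

(5) That values and gradients can decouple goes back to Whitney [8]. The closure of the jets in $L^2$ of a measure is described in [9]. Lusin theorems for gradients [10–11] prescribe the vector field alone, and [12] relates such theorems to the regularity of the function and of the set. The number $q_0$ is the smoothness of traces of $H^s$ on Ahlfors regular sets (see [13]). None of these works concerns (1.3), and to our knowledge the thresholds above are new. We do not decide the endpoints $\beta=1/q$ and $\beta=2/\delta$ in general, nor whether the order $d+4$ can be lowered.

## 2 Proofs

Below, $C$ and $c$ are positive constants that may change from line to line, and $\|\cdot\|_Q$ is the supremum norm on $Q$. For a field $\Phi=(\Phi^0,\widetilde\Phi)$, define the defect of the trapezoidal rule by
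$$T\Phi(x,x')=\Phi^0(x')-\Phi^0(x)-\tfrac12\big(\widetilde\Phi(x)+\widetilde\Phi(x')\big)\cdot(x'-x).$$
For $|x-x'|\le1$ and $f\in C^3$, we have
$$|T\Phi(x,x')|\le2|\Phi(x)|+2|\Phi(x')|,\qquad|TJf(x,x')|\le C|x-x'|^3\|\nabla^3f\|_{[x,x']}.\tag{2.1}$$
We use Whitney's extension theorem in the following form.

**Lemma 2.1** (see [14]) *Let $\Phi$ be continuous on a compact set $E$, with $T\Phi(x,x')=o(|x-x'|)$ uniformly on $E$. Then $\Phi=Jg$ on $E$ for some $g\in C^1(\mathbb R^d)$.*

The next lemma is the determinant argument used for barycentric spanners [15]. Similar bounds are known for the eluder dimension [16].

**Lemma 2.2** *Let $a_i,b_i\in\mathbb R^N$, $1\le i\le L$, satisfy $|a_i|\le A$, $|b_i|\le1$, $a_i\cdot b_i\ge1$, and $|a_i\cdot b_l|\le\frac1{2N}$ for $i<l$. Then $L\le N\log_2(2NA)$.*

**Proof** Let $\Delta_l$ be the largest absolute determinant of $N$ vectors chosen from $a_1,\dots,a_l$ and the coordinate vectors divided by $2N$. Expand $a_l$ in a basis attaining $\Delta_{l-1}$. Pairing with $b_l$ shows that some coefficient has modulus at least $2$. Hence $\Delta_l\ge2\Delta_{l-1}$. Finally, $\Delta_0=(2N)^{-N}$ and $\Delta_L\le A^N$. ∎

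**Lemma 2.3** *Assume the hypotheses of Theorem 1.1(i), and fix $a>0$. Call $(x,x')\in X^2$ a $k$-pair if $|x-x'|\le2^{-k}$ and $|TF(x,x')|\ge a2^{-k}$. There are Borel sets $Z_k$, $k\ge1$, with $\sum_k\rho_X(Z_k)<\infty$, such that every $k$-pair has a point in $Z_k$.*

**Proof** The minimizer $f_j$ of (1.2) for $\lambda=2^{-6j}$ satisfies $\|Jf_j-F\|_\rho\le C2^{-j}$ and $\|f_j\|_K\le C4^j$. Put $Z_{k,0}=X$, and for $n\ge1$ put
$$Z_{k,n}=\Big\{x:\ \sup_{j\ge k+n}|Jf_j(x)-F(x)|>a2^{-k-3}\Big\}.$$
Chebyshev's inequality gives $\rho_X(Z_{k,n})\le C4^{-n}$. Let $I_n$ be the set of $k$ for which some $k$-pair $(x_k,x_k')$ has both points outside $Z_{k,n}$. We claim that
$$\#I_n\le Cn\,4^{nd/(d+1)}.\tag{2.2}$$

For $k\in I_n$, define
$$\Lambda_kf=4^{k+n}\frac{TJf(x_k,x_k')}{TF(x_k,x_k')},\qquad G_k=4^{-k-n}f_{k+n}.$$
The functions $G_k$ are uniformly bounded in $C^{d+4}([-1,2]^d)$. By (2.1), the quotient lies in $[\frac12,\frac32]$ when $f=f_j$ and $j\ge k+n$. Together with the second inequality in (2.1), this yields
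$$\Lambda_kG_k\ge\tfrac12,\qquad|\Lambda_kG_l|\le\tfrac32\,4^{k-l}\ \ (l>k),\qquad|\Lambda_kf|\le C4^n\|\nabla^3f\|_{[x_k,x_k']}.\tag{2.3}$$

Let $N$ be the dimension of the space of polynomials of degree at most $d+3$. Cover $[0,1]^d$ by $O(r^{-d})$ balls of radius $r=c_14^{-n/(d+1)}$, and discard the $O(n)$ indices with $2^{-k}>r$. Group the remaining indices by a ball containing $x_k$ and by the residue of $k$ modulo a fixed integer. Choose this integer so that $\frac324^{k-l}\le\frac1{16N}$ for $k<l$ in one group.

Within a group, let $P_l$ be the Taylor polynomial of $G_l$ of degree $d+3$ at the centre of the ball. If $c_1$ is small, then
$$|\Lambda_k(G_l-P_l)|\le C4^nr^{d+1}\le\frac1{16N}.$$
So $\Lambda_kP_k\ge\frac14$, and $|\Lambda_kP_l|\le\frac1{8N}$ for $k<l$. In the monomial basis at the centre, $P_l$ has norm at most $C$ and $\Lambda_k$ has norm at most $C4^n$. After rescaling, Lemma 2.2 shows that the group has $O(n)$ elements. This proves (2.2).

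If $k$ lies in no $I_n$, put $Z_k=Z_{k,k}$. Otherwise put $Z_k=Z_{k,n-1}$, where $n\ge1$ is least with $k\in I_n$. Then every $k$-pair meets $Z_k$, and
$$\sum_k\rho_X(Z_k)\le C\sum_k4^{-k}+C\sum_n4^{-n}\#I_n<\infty.\qquad∎$$

To bring in the dimension, we combine local polynomial approximation with covering bounds for algebraic sets, following Yomdin's method (see [17]).

**Lemma 2.4** *Divide a cube $Q$ into $b^d$ equal closed subcubes, and let $1\le n\le b/2$.*

(i) *The zero set of a nonzero polynomial of degree at most $2n$ meets at most $C_d\,nb^{d-1}$ subcubes.*

(ii) *There is a $c=c(d,n,b)>0$ such that the same bound holds for the set $\{|P|\le c\|P\|_{3Q}\}$, for every nonzero polynomial vector field $P$ of degree at most $n$.*

**Proof** By Wongkew's theorem [18], the $r$-neighbourhood of such a zero set has volume at most $C\sum_{j=1}^d(nr)^j$ in the unit cube, with $C$ depending only on $d$. Taking $r=\sqrt d/b$ gives (i).

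For (ii), equivalence of norms gives a $c$ such that $|P|>c\|P\|_{3Q}$ somewhere in each subcube. A subcube that meets the sublevel set therefore meets the zero set of the nonzero polynomial $|P|^2-c^2\|P\|_{3Q}^2$. ∎

The *cost* of a finite family of cubes is the sum of the $t$-th powers of their sides. For $g\in C^1(\mathbb R^d)$, put $E(g,\varepsilon)=\{x\in[0,1)^d:|Jg(x)|\le\varepsilon\}$. We call $g$ *$(t,\sigma,\varepsilon)$-flat* if there is a family of cost at most $\varepsilon^\sigma$ such that
$$|g(x)-g(x')|\le\varepsilon^\sigma|x-x'|\tag{2.4}$$
for all $x,x'\in E(g,\varepsilon)$ outside its cubes. The following is the main estimate for Theorem 1.2.

**Lemma 2.5** *Let $s,t,q$ be as in Theorem 1.2, and let $1<p<q$. There is a $\sigma>0$ such that, for all small $\varepsilon$, every $g$ with $\|g\|_{H^s}\le\varepsilon^{1-p}$ is $(t,\sigma,\varepsilon)$-flat.*

**Proof** Put $R=\varepsilon^{1-p}$ and $\eta=\varepsilon^\sigma$, where $\sigma<\frac14$. Write $U\preceq V$ if $U\le C\eta^{-C'}V$, with $C'$ independent of $\sigma$. Call a pair in $E(g,\varepsilon)$ *bad* if it violates (2.4).

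A bad pair has $|x-x'|\le2\varepsilon/\eta$. Since $\nabla g$ is Hölder continuous with constant $CR$, it also has $|x-x'|\ge\varepsilon^A$, with $A$ independent of $\sigma$. Thus $h/2<|x-x'|\le h$ for one of $O(\log\frac1\varepsilon)$ dyadic numbers $h\in[\varepsilon^A,4\varepsilon/\eta]$. Fix $h$. It suffices to cover one point of each such pair at cost $\preceq\varepsilon^c$, with $c>0$ independent of $\sigma$, and then to take $\sigma$ small.

Let $n$ be the largest integer less than $s-1$. For a half-open dyadic cube $Q\subset[0,1)^d$ of side $r$, let $P_Q$ be a best uniform approximation of $\nabla g$ on $3Q$ by polynomial fields of degree at most $n$. Denote the error by $\Delta(Q)$. The Sobolev embedding and the Bramble–Hilbert lemma (see [19] for fractional orders) give
$$\Delta(Q)\le Cr^{s-1-d/2}|\nabla g|_{H^{s-1}(3Q)}.$$
Summing squares, we get
$$\#\{Q\text{ of side }r:\ \Delta(Q)>v\}\le Cv^{-2}R^2r^{2s-2-d}.\tag{2.5}$$
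We shall also use Markov's inequality $\|\nabla^iP\|_{3Q}\le Cr^{-i}\|P\|_Q$ for fields of degree at most $n$. Let $Q_r(x)$ be the dyadic cube of side $r$ containing $x$.

*Step 1. The order of a bad pair.* Remove the cubes of side $h$ with $\Delta(Q)>\eta^2$. By (2.5), their cost is
$$\preceq R^2h^{2q_0-2}\preceq\varepsilon^{2(q_0-p)}.\tag{2.6}$$
For a remaining bad pair, put $Q=Q_h(x)$ and
$$u(\tau)=P_Q(x+\tau(x'-x))\cdot\frac{x'-x}{|x'-x|},\qquad0\le\tau\le1.$$
Its supremum norm satisfies $\|u\|\ge\eta/2$, while $|u(0)|,|u(1)|\le2\eta^2$.

Let $m_k$ be the largest of $|u^{(i)}(0)|$ and $|u^{(i)}(1)|$ over $i\le k$. Uniqueness of two-point Hermite interpolation and equivalence of norms give
$$\|u\|\le C_1\big(m_{k-1}+\|u^{(2k)}\|\big),\qquad1\le k\le n+1.$$
In particular, $m_n\ge\|u\|/C_1$. Let $k$ be least with $m_k\ge\|u\|/(2C_1)$. For small $\varepsilon$ we have $k\ge1$, and hence $\|u^{(2k)}\|\ge\|u\|/(2C_1)$. It follows that $2k\le n$, that is, $2k+1<s$.

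The polynomials of $Q_h(x)$ and $Q_h(x')$ differ by at most $2\eta^2$ on $Q$, so Markov's inequality transfers these derivative bounds from one to the other. Therefore one point of the pair, which we rename $x$, satisfies
$$|\nabla^kP_{Q_h(x)}(x)|\ge c\eta h^{-k},\qquad\|\nabla^{2k}P_{Q_h(x)}\|_{3Q_h(x)}\ge c\eta h^{-2k}.\tag{2.7}$$
Fix $k\ge1$ with $2k+1<s$. Call $x\in E(g,\varepsilon)$ *marked* if (2.7) holds. It remains to cover the marked points.

*Step 2. Other scales.* Put $\varphi(r)=(r/h)^k$ for $r\le h$, and $\varphi(r)=(r/h)^{2k}$ for $r\ge h$. Let $\ell$ be the least dyadic number with $\eta^2\varphi(\ell)\ge\varepsilon$. Then $\varepsilon^{A+1}\le\ell\le h$ and $\ell\preceq\varepsilon^{1+1/k}$. Call a cube of side $r\in[\ell,1]$ *rough* if $\Delta(Q)>\eta^2\varphi(r)$. By (2.5), the number $N_r$ of these cubes satisfies
$$N_r\preceq R^2r^{2s-2-d}\varphi(r)^{-2}.\tag{2.8}$$

Let $x$ be marked, and suppose that $Q_{r'}(x)$ is not rough for any $r'$ between $h$ and $r$, inclusive. Then, with $Q=Q_r(x)$,
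$$\|P_Q\|_{3Q}\ge c\eta\varphi(r),\qquad|P_Q(x)|\le2\eta^2\varphi(r).\tag{2.9}$$
The second inequality follows from $|\nabla g(x)|\le\varepsilon$. For the first, let $i=k$ if $r\le h$, and $i=2k$ otherwise. At consecutive scales, the $i$-th derivatives of the polynomials differ by at most $C\eta^2h^{-i}$ on the smaller tripled cube. There are $O(\log\frac1\varepsilon)$ scales, and $\eta\log\frac1\varepsilon\to0$. So (2.7) gives $\|\nabla^iP_Q\|_{3Q}\ge c\eta h^{-i}$, and Markov's inequality gives (2.9).

*Step 3. The case $t\le d-1$.* Here $p<q=\min\{q_0,3\}$. For $r=1$, (2.9) would give $CR\ge c\eta h^{-2}$. This is false for small $\varepsilon$ if $3\sigma<3-p$. Hence every marked point lies in a rough cube of some side $r\ge h$. By (2.8), the cost at each of the $O(\log\frac1\varepsilon)$ scales is
$$N_rr^t\preceq R^2r^{2q_0-2}(h/r)^4\le R^2h^{2q-2}\preceq\varepsilon^{2(q-p)}.$$

*Step 4. The case $t>d-1$.* Now $q_0-1\ge s-\frac32>k$. By (2.8), the rough cubes of side at most $h$ have cost bounded as in (2.6). Remove them. Assign each remaining marked point to the smallest rough cube containing it, or to the unit cube if there is none.

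Consider the points assigned to one cube, of side $w>h$. By (2.9), each of them satisfies $|P_Q(x)|\le C\eta\|P_Q\|_{3Q}$, with $P_Q\ne0$, for $Q=Q_r(x)$ and all $\ell\le r<w$. Fix a power of two $b\ge2n$ with $C_dn\le b^\sigma$. For small $\varepsilon$, Lemma 2.4(ii) applies successively at the sides $w/2,\ w/(2b),\dots$. It covers these points by
$$C(w/\ell)^{d-1+\sigma}\preceq(w/\ell)^{d-1}$$
cubes of side $\ell$. The total cost is therefore
$$\preceq\ell^\delta\Big(1+\max_{h<w\le1}N_ww^{d-1}\Big).$$

The first term is $\preceq\varepsilon^\delta$. For the second, put $a=s-2k-1>0$ and $V=Rh^{2k}$. By (2.8) and the trivial bound $N_w\le w^{-d}$,
$$N_ww^{d-1}\preceq w^{-1}\min\{1,V^2w^{2a}\}.$$
If $a\ge\frac12$, the right side is at most $V^{1/a}$, and
$$\ell^\delta V^{1/a}\preceq\varepsilon^{(1+1/k)\delta+(2k+1-p)/a}=\varepsilon^{(q_k-p)/a}.$$
If $a<\frac12$, it is at most $V^2h^{2a-1}$. In that case $\ell^\delta V^2h^{2a-1}\le R^2h^{2q_0-2}$, which is bounded in (2.6). All the exponents obtained are positive, because $p<q$. ∎

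For the Gaussian kernel we need two approximation estimates.

**Lemma 2.6** *Let $K$ be as in Theorem 1.3, and let $N\ge2$.*

(i) *Each $f\in\mathcal H_K$ differs from its Taylor polynomial of degree $N$ at $0$ by at most $C2^{-N}\|f\|_K$ in $C^1([0,1]^d)$.*

(ii) *Let $\gamma(x^1)$ be a real trigonometric polynomial with frequencies bounded by $\nu\ge1$, whose coefficients have absolute sum at most $U$. There is a $g\in\mathcal H_K$ with*
$$\|g-\gamma\|_{C^1([0,1]^d)}\le CU\mathrm e^{4\nu}2^{-N},\qquad\|g\|_K\le U\exp\big(C\min\{\nu\sqrt N,\ \nu+N\log N\}\big).$$

**Proof** By [4, Section 4.4], $\mathcal H_K$ consists of the functions $f=\mathrm e^{-c_0|x|^2}\sum_\alpha a_\alpha x^\alpha$ with
$$\|f\|_K^2=\sum_\alpha\alpha!\,(2c_0)^{-|\alpha|}a_\alpha^2<\infty.$$
By the Cauchy–Schwarz inequality, $f$ is entire and is bounded by $C\|f\|_K$ on the polydisc of radius $4$. Cauchy's estimates give (i).

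For (ii), let $a_\alpha$ be the Taylor coefficients of $\mathrm e^{c_0|x|^2}\gamma(x^1)$, and define $g$ by keeping those with $|\alpha|\le N$. For any radii $r_i$,
$$|a_\alpha|\le U\mathrm e^{\nu r_1}\prod_i\mathrm e^{c_0r_i^2}r_i^{-\alpha_i}.$$
The choice $r_i=4$ gives the error bound and the norm bound with $\nu+N\log N$. The choice $r_i^2=\alpha_i/(2c_0)$ and Stirling's formula give
$$\alpha!\,(2c_0)^{-|\alpha|}a_\alpha^2\le CU^2N^{d/2}\mathrm e^{C\nu\sqrt N},$$
and hence the other norm bound. ∎

**Lemma 2.7** *Let $K$ be as in Theorem 1.3, and let $0<p<\delta$. There is a $\sigma>0$ such that, for all small $\varepsilon$, every $g$ with $\|g\|_K\le\exp(\varepsilon^{-p})$ is $(t,\sigma,\varepsilon)$-flat.*

**Proof** Choose $\sigma$ with $(1-\sigma)\delta-p>\sigma$, and a dyadic $h\in[2\varepsilon^{1-\sigma},4\varepsilon^{1-\sigma})$. Pairs in $E(g,\varepsilon)$ at distance at least $h$ satisfy (2.4).

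By Lemma 2.6(i), $|\nabla g-P|\le\varepsilon$ on $[0,1]^d$ for a polynomial field $P$ of degree $O(\varepsilon^{-p})$. We may assume that $E(g,\varepsilon)$ is nonempty. The polynomial $|P|^2-9\varepsilon^2$ is negative there, so it is nonzero. Remove the dyadic cubes of side $h$ whose closures meet its zero set, together with their neighbours. By Lemma 2.4(i), the cost is $O(\varepsilon^{-p}h^\delta)=o(\varepsilon^\sigma)$.

A segment of length at most $h$ between two remaining points of $E(g,\varepsilon)$ misses the zero set. Thus $|\nabla g|\le4\varepsilon$ along it, and (2.4) holds. ∎

**Lemma 2.8** *Let $\dim\rho_X>t$ or $t=0$. Suppose that $f_j\in C^1(\mathbb R^d)$ satisfy $\sum_j4^j\|Jf_j-F\|_\rho^2<\infty$, and that $g_j=f_{j+1}-f_j$ is $(t,\sigma,2^{-j})$-flat for a fixed $\sigma>0$ and all large $j$. Then $\rho$ is essentially perfect.*

**Proof** We have $2^j|Jf_j-F|\to0$ almost everywhere. By Egorov's theorem and the definition of dimension, there is a set $E$ of measure arbitrarily close to $1$ on which this convergence is uniform, and such that $\rho_X(E\cap Q)\le Cr^t$ for every cube $Q$ of side $r$.

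For large $j$, we have $E\subset E(g_j,2^{-j})$, and the exceptional cubes of $g_j$ meet $E$ in measure at most $C2^{-j\sigma}$. Remove them for all $j\ge j_0$, and pass to a compact subset. If $j_0$ is large, this loses arbitrarily little measure. On the resulting set $F$ is continuous, and for every $j\ge j_0$,
$$|TF(x,x')|\le|TJf_j(x,x')|+|x-x'|\sum_{i\ge j}(2^{-i\sigma}+2^{-i}).$$
Since $f_j\in C^1$, Lemma 2.1 applies. ∎

We now describe the marginals of our examples. For $I\subset\mathbb N$, let $\mu_I$ be the law of $\sum_{i\in I}b_i2^{-i}$, where the $b_i$ are independent fair bits. Fix $\kappa\in[0,1]$ and put $L_0=0$. At stage $n$ we choose a large integer $B_n$ and set
$$A_n=\max\{L_{n-1}+1,\ \lfloor\kappa B_n\rfloor-2\}\le B_n-2.$$
An integer $L_n\ge B_n+2$ will be specified in each application. Let $I$ be obtained from $\mathbb N$ by deleting, for each $n$, all integers in $(A_n,L_n]$ except $B_n$. With $w_n=2^{-A_n}$, $h_n=2^{-B_n}$ and $\ell_n=2^{-L_n}$, we have
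$$\operatorname{supp}\mu_I\subset w_n\mathbb Z+\{0,h_n\}+[0,\ell_n].\tag{2.10}$$

If $B_n$ grows fast enough, then $w_n=h_n^{\kappa+o(1)}$. Moreover, $I$ has lower density $\tau=\kappa\lim B_n/L_n$, attained along the sequence $L_n$. A ball of radius $2^{-N}$ centred in the support has $\mu_I$-measure comparable to $2^{-\#(I\cap[1,N])}$. Hence
$$\dim\mu_I^{d}=d\tau,\qquad\dim(\mu_I\times\mu_{I'}^{d-1})=\tau+(d-1)\tau',\tag{2.11}$$
where $I'$ is any set of density $\tau'\in[0,1]$ with infinite complement.

Let $\rho_X$ be one of these two measures, and let $X$ be its support, which is totally disconnected. Let $S_n:X\to X$ flip digit $B_n$ of the first coordinate. It preserves $\rho_X$ and moves every point by $h_n$.

**Lemma 2.9** *Suppose that at each stage $n$, for every sufficiently large $B_n$, there is a $g_n\in\mathcal H_K$, independent of the later choices, such that*
$$|Jg_n(x)|\le C_nh_n,\qquad|g_n(S_nx)-g_n(x)|\ge h_n/4,\qquad x\in X,\tag{2.12}$$
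*with $C_n$ independent of $B_n$. If $B_n$ grows fast enough, the labels $y=F(x)=\sum_nJg_n(x)$ define a purely imperfect $\rho$, and*
$$D(\lambda)\le h^{2-o(1)}+\lambda\Big(\sum_{h_n\ge h}\|g_n\|_K\Big)^2\qquad\text{as }h\to0.\tag{2.13}$$

**Proof** We may arrange that $C_n\le h_n^{-o(1)}$, $\sum_nC_nh_n\le M$ and $\sum_{i>n}C_ih_i=o(h_n)$. Then $F$ is continuous, and taking $f=\sum_{h_n\ge h}g_n$ in (1.2) gives (2.13).

The function $\sum_{i<n}g_i$ is $C^1$ and is fixed before $B_n$. So we may also arrange that its contribution to $TF(x,S_nx)$ is $o(h_n)$ uniformly. By (2.1) and (2.12),
$$|TF(x,S_nx)|\ge(\tfrac14-o(1))h_n,\qquad x\in X.\tag{2.14}$$

Suppose that $Jg=F$ on a set $E$ of positive measure, with $g$ differentiable. Approximating $E$ by sets that depend on finitely many digits shows that $\rho_X(E\cap S_nE)\to\rho_X(E)$. Hence some $x\in E$ has $S_nx\in E$ for infinitely many $n$. Along these $n$, differentiability of $g$ at $x$ and continuity of $F$ give $TF(x,S_nx)=o(h_n)$. This contradicts (2.14). ∎

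**Lemma 2.10** *Let $k\ge1$ and $L_n=\lceil(1+1/k)B_n\rceil$, and omit the index $n$ from $w_n,h_n,\ell_n$. For large $B_n$, there is a trigonometric polynomial $\gamma(x^1)$ with $|J\gamma|\le C_kh$ and $|\gamma\circ S_n-\gamma|\ge h/2$ on $X$. Its frequencies are bounded by $\nu=2\pi(2k+1)/w$, and its coefficients have absolute sum at most $U=C_kh^{-2k}w^{2k+1}$.*

**Proof** Let $p_k$ be the polynomial with $p_k(0)=0$, $p_k(1)=1$ and $p_k'(u)$ proportional to $u^k(1-u)^k$. Put
$$\gamma(x^1)=h\,p_k\Big(\frac{\sin(2\pi x^1/w)}{\sin(2\pi h/w)}\Big).$$
Since $h\le w/4$, the denominator is at least $4h/w$. This gives the bounds on frequencies and coefficients, and shows that the argument of $p_k$ has derivative at most $2/h$ in modulus. By (2.10), on $X$ this argument lies within $2\ell/h$ of $0$ or of $1$, according to digit $B_n$. As $(\ell/h)^k\le h$, the remaining claims follow. ∎

The last lemma uses the leave-one-out method (see [20–21]).

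**Lemma 2.11** *Let $m\lambda\ge1$.*

(i) *There is an $\bar f\in\mathcal H_K$ with $\|J\bar f-F\|_\rho\le C\sqrt{\mathcal R_m}$ and $|\langle\bar f,g\rangle_K|\le\frac2\lambda\sqrt{\mathcal R_m}\,\|Jg\|_\rho$ for all $g\in\mathcal H_K$.*

(ii) *If $\sup_X|Jf|\le\xi\|f\|_K$ on a closed subspace of codimension $N$, then $\mathcal R_m\le C\big(D(\lambda)+\frac Nm+\frac{\xi^2}{m\lambda}\big)$.*

**Proof** Add an independent sample $(x_0,y_0)$, and write $J_if=Jf(x_i)$. With sums over $0\le i\le m$, put
$$S=\sum J_i^*J_i,\qquad A=S+m\lambda I,\qquad\hat f=A^{-1}\sum J_i^*y_i,\qquad r_i=y_i-J_i\hat f.$$
Since $A\ge I+J_0^*J_0$, the matrix $G=J_0A^{-1}J_0^*$ satisfies $0\le G\le cI$, with $c<1$ depending only on $K$. Subtracting the normal equations for $\hat f$ and $f_{z,\lambda}$ gives
$$\hat f-f_{z,\lambda}=A^{-1}J_0^*(y_0-J_0f_{z,\lambda}),\qquad r_0=(I-G)(y_0-J_0f_{z,\lambda}).\tag{2.15}$$

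(i) Take $\bar f=\mathbb E\hat f$. Averaging (2.15) over $y_0$ replaces $y_0$ by $F(x_0)$. Thus $\|\bar f-\mathbb Ef_{z,\lambda}\|_K\le C\sqrt{\mathcal R_m}$, and Jensen's inequality gives the first bound. Since $m\lambda\hat f=\sum J_i^*r_i$, exchangeability gives
$$m\lambda\langle\bar f,g\rangle_K=(m+1)\,\mathbb E\big[(F(x_0)-J_0f_{z,\lambda})\cdot(I-G)J_0g\big].$$
The second bound follows by the Cauchy–Schwarz inequality.

(ii) Put $v=\mathbb E|y_0-F(x_0)|^2$. Exchangeability and the minimizing property of $\hat f$ give $\mathbb E|r_0|^2\le v+D(\lambda)$. By (2.15) and the boundedness of the labels,
$$v+\mathcal R_m\le\mathbb E\big[(1+C\|G\|)|r_0|^2\big]\le v+D(\lambda)+C\,\mathbb E\operatorname{tr}G+C\,\mathbb E|F(x_0)-J_0\hat f|^2.$$
Let $W=(J_iA^{-1}J_l^*)_{i,l}$. Then $0\le W\le I$ and $\mathbb E\operatorname{tr}W=(m+1)\mathbb E\operatorname{tr}G$.

Condition on the inputs and split into squared bias and variance. For any fixed $f\in\mathcal H_K$, the conditional expectation of $\sum|F(x_i)-J_i\hat f|^2$ is at most
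$$\sum|F(x_i)-J_if|^2+m\lambda\|f\|_K^2+C\operatorname{tr}W.$$
Hence $\mathcal R_m\le C(D(\lambda)+m^{-1}\mathbb E\operatorname{tr}W)$.

Finally, $\operatorname{tr}W=\operatorname{tr}(SA^{-1})$. Use $SA^{-1}\le S/(m\lambda)$ on the given subspace and $SA^{-1}\le I$ on its orthogonal complement. This gives $\operatorname{tr}W\le N+C\xi^2/\lambda$. ∎

**Proof of Theorem 1.1** (i) Let $\varepsilon>0$. For each $i\ge1$, apply Lemma 2.3 with $a=1/i$, and remove a tail $\bigcup_{k\ge k_i}Z_k$ of measure less than $\varepsilon2^{-i-1}$. On the remaining set,
$$|TF(x,x')|\le\frac2i|x-x'|\qquad\text{whenever }|x-x'|\le2^{-k_i}.$$
By Lusin's theorem, $F$ is continuous on a compact subset of measure greater than $1-\varepsilon$. Lemma 2.1 now applies.

(ii) Let $\rho_X$ be the law of $(\sum_nb_nh_n)e_1$, with independent fair bits $b_n$ and numbers $h_1\le\frac14$, $h_{n+1}\le h_n/4$ to be chosen. Let $y=(0,e_1)$. Every set of positive measure contains one of its accumulation points. A differentiable $g$ that vanishes on the set has $\partial_1g=0$ at that point. So $\rho$ is purely imperfect.

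Suppose that $h_1,\dots,h_{n-1}$ are fixed, and let $\Gamma$ be the set of sums $\sum_{i<n}b_ih_i$. For $f\in\mathcal H_K$, put $u(\xi)=f(\xi e_1)$ and $u_i(\xi)=\partial_if(\xi e_1)$. Consider the vector of divided differences
$$\Psi_hf=\Big(u[c],\ u[c,c],\ u[c,c,c+h],\ u[c,c,c+h,c+h],\ \big(u_i[c],\,u_i[c,c+h]\big)_{i\ge2}\Big)_{c\in\Gamma}.$$
Up to nonzero factors, the entries of $\Psi_0f$ are distinct derivative evaluations of order at most $3$. By density, $\Psi_0$ is onto, so it is bijective on some finite-dimensional subspace. On that subspace, $\Psi_h^{-1}$ is uniformly bounded for small $h$.

The conditions $Jf=(0,e_1)$ at $ce_1$ and $(c+h)e_1$ say that the block of $c$ equals $(0,1,-h^{-1},2h^{-2},0,\dots,0)$. So, for all small $h_n$, some $f_n$ fits the labels at all points $(\sum_{i\le n}b_ih_i)e_1$ and satisfies
$$\|f_n\|_K\le M_nh_n^{-2},$$
with $M_n\ge1$ independent of $h_n$. Every point of $X$ is within $2h_n$ of a point fitted by $f_{n-1}$. After enlarging $M_n$, we therefore also have $\sup_X|Jf_{n-1}-F|\le M_nh_n$ for $n\ge2$.

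Choose $h_n$ so small that $M_n^2h_n\le1$ and $\omega\ge M_n^2$ on $(0,h_n^3]$. For $h_{n+1}^6\le\lambda\le h_n^6$,
$$D(\lambda)\le M_{n+1}^2h_{n+1}^2+\lambda M_n^2h_n^{-4}.$$
The second term is at most $\lambda^{1/3}\omega(\lambda)$. So is the first if $\lambda\le h_{n+1}^3$. Otherwise the first is at most $h_{n+1}\le\lambda^{1/3}$. ∎

**Proof of Theorem 1.2** (i) Choose $p$ with $\max\{1,1/\beta\}<p<q$. If $t>0$, decrease $t$ slightly, keeping $p<q$. The minimizers $f_j$ of (1.2) for $\lambda=2^{-2pj}$ satisfy
$$\|Jf_j-F\|_\rho\le C2^{-p\beta j},\qquad\|f_j\|_K\le C2^{(p-p\beta)j}=o(2^{(p-1)j}).$$
Lemmas 2.5 and 2.8 give the assertion.

(ii) It suffices to satisfy (2.12) with $\|g_n\|_K\le h_n^{1-q-o(1)}$. Indeed, (2.13) with $h=\lambda^{1/(2q)}$ then gives $D(\lambda)\le\lambda^{1/q-o(1)}$.

Suppose first that $q=q_0$. Take $\kappa=t/d$, $L_n=B_n+2$ and $\rho_X=\mu_I^d$, which has dimension $t$. Let $\Gamma_n\subset w_n\mathbb Z^d$ consist of the points of $X$ truncated after digit $A_n$. Fix $\psi\in C_c^\infty((-1,2)^d)$ that equals $0$ near $[0,\frac14]\times[0,\frac54]^{d-1}$ and $1$ near $[1,\frac54]\times[0,\frac54]^{d-1}$. By (2.10), the function
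$$g_n(x)=h_n\sum_{c\in\Gamma_n}\psi\Big(\frac{x-c}{h_n}\Big)$$
satisfies (2.12). Its summands have disjoint supports. Computing the norms of integer order and interpolating gives
$$\|g_n\|_{H^s}\le Cw_n^{-d/2}h_n^{1+d/2-s}=h_n^{1-q_0-o(1)}.$$

Suppose next that $q=q_k<q_0$. Then $q_k<s$, so $\kappa=(1+1/k)\delta<1$. Take $L_n=\lceil(1+1/k)B_n\rceil$, so that $\tau=\delta$. Use the second measure in (2.11), with $(d-1)\tau'=t-\delta$. Let $g_n$ be the function $\gamma$ of Lemma 2.10, multiplied by a fixed smooth cutoff equal to $1$ near $[0,1]^d$. Then (2.12) holds, and
$$\|g_n\|_{H^s}\le CU\nu^s\le Ch_n^{-2k}w_n^{2k+1-s}=h_n^{1-q_k-o(1)}.\qquad∎$$

**Proof of Theorem 1.3** We first prove essential perfection in (ii). Decrease $t$ slightly, and choose $p$ with $2/\beta<p<\delta$. The minimizers $f_j$ of (1.2) for $\lambda=\exp(-2^{pj})$ satisfy
$$\|Jf_j-F\|_\rho^2\le C2^{-p\beta j},\qquad\|f_{j+1}-f_j\|_K\le\exp(2^{pj})$$
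for large $j$. Lemmas 2.7 and 2.8 apply.

For the examples, take $\kappa=\delta$ and $L_n=\lceil(1+1/k)B_n\rceil$, where $k=1$ in (i) and $k=n$ in (ii). In both cases $\tau=\delta$. Use the second measure in (2.11), with $(d-1)\tau'=t-\delta$.

Apply Lemma 2.6(ii) to the function $\gamma$ of Lemma 2.10, with $N=\lceil C(\nu+kB_n)\rceil$. For large $C$ and $B_n$, the $C^1$ error is at most $h_n/8$. The resulting $g_n$ therefore satisfies (2.12).

In (i), $\nu$ is fixed before $B_n$ is chosen, so we can arrange that
$$\|g_n\|_K\le Ch_n^{-2}\mathrm e^{C\nu\sqrt N}\le h_n^{-2-o(1)}.$$
Taking $h=\lambda^{1/6}$ in (2.13) gives $D(\lambda)\le\lambda^{1/3-o(1)}$.

In (ii), $\nu$ and $N$ are at most $h_n^{-\delta-o(1)}$, so $\|g_n\|_K\le\exp(h_n^{-\delta-o(1)})$. For any $p>\delta$, taking $h=(\log\frac1\lambda)^{-1/p}$ in (2.13) gives
$$D(\lambda)\le\Big(\log\frac1\lambda\Big)^{-2/p+o(1)}+\lambda^{1-o(1)}.\qquad∎$$

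**Proof of Theorem 1.4** (i) Let $\bar f_j$ be given by Lemma 2.11(i) for $m=2^j$ and $\lambda_j=2^{-j\theta}$. Then $\|J\bar f_j-F\|_\rho^2\le C\lambda_j^\beta$, and
$$\|\bar f_j\|_K^2-\|\bar f_{j-1}\|_K^2\le2\langle\bar f_j,\bar f_j-\bar f_{j-1}\rangle_K\le C\lambda_j^{\beta-1}.$$
Since $\beta<1$, summation gives $\|\bar f_j\|_K^2\le C\lambda_j^{\beta-1}$. So $D(\lambda_j)\le C\lambda_j^\beta$, and (1.3) follows from the monotonicity of $D$.

(ii) For the first bound, apply Lemma 2.11(ii) to the whole space. For a Gaussian kernel, apply it to the functions whose Taylor polynomial of degree $\lceil\log_2m\rceil+1$ at $0$ vanishes. Then $N\le C(\log m)^d$, and Lemma 2.6(i) gives $\xi\le C/m$. ∎

## References

[1] Sheng, B. H., Wang, J. L. and Xiang, D. H., Error analysis on Hérmite learning with gradient data, *Chin. Ann. Math. Ser. B*, **39**(4), 2018, 705–720.

[2] Zhou, D. X., Derivative reproducing properties for kernel methods in learning theory, *J. Comput. Appl. Math.*, **220**, 2008, 456–463.

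[3] Shi, L., Guo, X. and Zhou, D. X., Hermite learning with gradient data, *J. Comput. Appl. Math.*, **233**, 2010, 3046–3059.

[4] Steinwart, I. and Christmann, A., Support Vector Machines, Springer-Verlag, New York, 2008.

[5] Bona-Pellissier, J., Meanti, G., Santacesaria, M. and Rosasco, L., PIKS: Universal physics-informed kernel methods, 2026, arXiv:2607.27062.

[6] Brogat-Motte, L., Bona-Pellissier, J., Meanti, G. and Rosasco, L., Fast learning rates for physics-informed kernel methods, 2026, arXiv:2609.18901.

[7] Gogolashvili, D., When does physical information help learning? Minimax rates for regression under an approximate physical law, 2026, arXiv:2612.37278.

[8] Whitney, H., A function not constant on a connected set of critical points, *Duke Math. J.*, **1**, 1935, 514–517.

[9] Bouchitté, G., Buttazzo, G. and Seppecher, P., Energies with respect to a measure and applications to low dimensional structures, *Calc. Var. Partial Differential Equations*, **5**, 1997, 37–54.

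[10] Alberti, G., A Lusin type theorem for gradients, *J. Funct. Anal.*, **100**, 1991, 110–118.

[11] De Masi, L. and Marchese, A., A refined Lusin type theorem for gradients, 2024, arXiv:2411.15012.

[12] Alberti, G., Massaccesi, A. and Merlo, A., Frobenius theorem and fine structure of tangency sets to non-involutive distributions, 2025, arXiv:2506.03715.

[13] Jonsson, A. and Wallin, H., Function Spaces on Subsets of $\mathbb R^n$, Harwood Academic Publishers, London, 1984.

[14] Whitney, H., Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.*, **36**, 1934, 63–89.

[15] Awerbuch, B. and Kleinberg, R., Online linear optimization and adaptive routing, *J. Comput. System Sci.*, **74**, 2008, 97–114.

[16] Russo, D. and Van Roy, B., Eluder dimension and the sample complexity of optimistic exploration, *Advances in Neural Information Processing Systems*, **26**, 2013.

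[17] Yomdin, Y. and Comte, G., Tame Geometry with Application in Smooth Analysis, Lecture Notes in Mathematics, **1834**, Springer-Verlag, Berlin, 2004.

[18] Wongkew, R., Volumes of tubular neighbourhoods of real algebraic varieties, *Pacific J. Math.*, **159**, 1993, 177–184.

[19] Dupont, T. and Scott, R., Polynomial approximation of functions in Sobolev spaces, *Math. Comp.*, **34**, 1980, 441–463.

[20] Zhang, T., Leave-one-out bounds for kernel methods, *Neural Computation*, **15**, 2003, 1397–1437.

[21] Mourtada, J. and Rosasco, L., An elementary analysis of ridge regression with random design, *C. R. Math. Acad. Sci. Paris*, **360**, 2022, 1055–1063.
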